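# Approximation algorithms and conditional lower bounds for the network design problem with relays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vehicles and optical signals have a limited reach, and relays restore it. The network design problem with relays asks for a cheapest set of edges and relays in an undirected network that gives a feasible route to each origin-destination pair in a set $K$. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $O(|K|^{2/3+\varepsilon})$-approximation algorithm. It allows arbitrary nonnegative costs and lengths and never exceeds the reach. Under the Strongish Planted Clique Hypothesis, the exponent $2/3$ cannot be lowered. Under that hypothesis, and in terms of $|K|$, the problem is therefore strictly harder than directed Steiner forest, whose exponent is $1/2$. We then trace the difficulty to expensive relays at the terminals. Suppose that a relay at any terminal costs at most $\mu$ times as much as the cheapest design serving a single pair. Then some forest design is within a factor $1+96\mu$ of optimal, and the problem reduces to two single-source instances at the loss of a factor $5+96\mu$.

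*Keywords:* Relay; Network design; Approximation algorithm; Hardness of approximation; Steiner forest

## 1. Introduction

A truck driver must be relieved after a certain distance, an alternative fuel vehicle must be refueled, and an optical signal must be regenerated. The facilities that do this are called relays, and each application has its own location literature (Ali et al., 2002; Chen et al., 2010; Kuby and Lim, 2005). When the links must be paid for as well, links and relays have to be chosen together. This is the network design problem with relays (NDR) of Cabral et al. (2007). It has been approached with heuristics (Konak, 2012) and with exact methods based on column generation (Leitner et al., 2019; Yıldız et al., 2018).

Yıldız et al. (2018) examine the case NDR-S, in which all origin-destination (OD) pairs have the same origin. They prove that NDR-S has an optimal design that is a tree, although routes may traverse edges back and forth, and they use this to solve large instances. They also suggest that general instances be attacked by decomposing them into NDR-S instances. This raises three questions. How much harder is NDR than NDR-S? What remains of the tree property when there are many origins? When does a decomposition come with a guarantee? We know of no published approximation guarantee for general NDR beyond the factor $O(|K|)$ obtained by routing each of the $|K|$ pairs separately.

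The closest guarantees concern problems without relays. Charikar et al. (1999) approximate directed Steiner tree within $O(|K|^{\varepsilon})$. Chekuri et al. (2011) approximate directed Steiner forest within $O(|K|^{1/2+\varepsilon})$ by repeatedly buying a junction tree, that is, a bundle of routes through one node. Chlamtáč et al. (2020) and Grigorescu et al. (2023, 2025) extend the method to length limits and further resources, and the exponent remains $1/2$. Grigorescu et al. (2025) name resources that can be replenished, such as fuel, as an open direction. Manurangsi et al. (2021) show that $1/2$ is the best exponent for directed Steiner forest under their Strongish Planted Clique Hypothesis (SPCH).

In this study we show that, under SPCH, the best exponent for NDR is $2/3$. The algorithmic half is unconditional: for each fixed $\varepsilon>0$, NDR has a polynomial-time $O(|K|^{2/3+\varepsilon})$-approximation (Theorem 1). The first and the last segment of a route can each share edges with routes that use unrelated relays. We therefore work with two hubs, one for each end, and let every pair pay for its own passage between them. For the lower bound, we use the reach limit to make the two ends agree on a relay. Assuming SPCH, this excludes the ratio $|K|^{2/3}/\log_2^4|K|$ in polynomial time (Theorem 4).

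We also describe when NDR behaves like NDR-S. Let $\mu$ be the largest relay cost at a terminal divided by the smallest cost of serving one pair alone. For any demand pattern, some forest design costs at most $1+96\mu$ times the optimum (Theorem 2). Two calls to a $\rho$-approximation algorithm for NDR-S give a $(5+96\mu)\rho$-approximation for NDR (Theorem 3). Both results rest on the theorem of Jiang et al. (2020) on stable committees, applied with the edges and relays of a design as voters.

Section 3 presents the general algorithm, Section 4 the reduction to NDR-S, and Section 5 the lower bounds.

## 2. Definitions and notation

We keep the basic notation of Yıldız et al. (2018). The network $G=(V,E)$ is undirected. Edge lengths $l_e$, edge costs $c_e$ and relay costs $h_i$ are nonnegative rationals, and $d_{max}>0$ is the reach. Pair $k\in K$ has origin $\mathcal O(k)$ and destination $\mathcal D(k)\ne\mathcal O(k)$. These nodes are the *terminals*, and $D$ is the set of all terminals. A *design* $\langle R,T\rangle$ consists of relays $R\subseteq V$ and edges $T\subseteq E$. Its cost is $h(R)+c(T)$.

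A *state* $(i,a)$ consists of a node $i$ and a *consumption* $a\in[0,d_{max}]$, the distance traveled since the last relay. There are two kinds of moves:

- traveling along $e=\{i,j\}$ leads from $(i,a)$ to $(j,a+l_e)$, has price $c_e$, and requires $a+l_e\le d_{max}$;
- a *stop* leads from $(i,a)$ to $(i,0)$ and has price $h_i$.

A *route* is a sequence of moves. Its *price* is the sum of the prices of its moves, repetitions included. A *route tree* is a rooted tree with states on its nodes and corresponding moves on its arcs, priced in the same way.

A design *supports* a route if the route travels only on $T$ and stops only in $R$. Node $i$ *reaches* node $j$ if the design supports a route from $(i,0)$ to a state at $j$. The design is *feasible* if $\mathcal O(k)$ reaches $\mathcal D(k)$ for all $k\in K$. NDR asks for the minimum cost $OPT$ of a feasible design, and we assume that one exists.

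The stops cut a route into segments of length at most $d_{max}$, and each segment can be traveled backwards. This gives three elementary properties.

**(P1)** Reaching is symmetric. If $i$ reaches a relay $r\in R$ and $r$ reaches $j$, then $i$ reaches $j$.

**(P2)** A route from $(i,a)$ can also be followed from $(i,a')$ for $a'\le a$, and the final consumption does not increase.

**(P3)** Let $a_v(i)$ be the least consumption with which a supported route from $(i,0)$ ends at $v$, or $\infty$ if there is none. If $a_v(i)+a_v(j)\le d_{max}$, then $i$ reaches $j$. Conversely, this inequality holds at every node $v$ of a supported route from $(i,0)$ to $j$.

For a given design, $\operatorname{dist}$ denotes distance in $(V,T)$ with respect to $l$. Two relays are *adjacent* if their distance is at most $d_{max}$. The connected components of this relation are the *classes*, so two relays reach each other exactly when they are in the same class. The *backbone* $T_C$ of a class $C$ is the set of edges of $T$ lying on a path of length at most $d_{max}$ in $(V,T)$ between two relays of $C$. We write $w(C)=h(C)+c(T_C)$.

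## 3. Approximating NDR

We first show that every design contains a simple part that serves many pairs. We then give a linear program that searches for such a part and explain how to round it.

### 3.1. Properties of NDR solutions

Fix a design $\langle R,T\rangle$. Our starting point is the exchange argument behind Lemma 1 of Yıldız et al. (2018).

**Lemma 1.** *Suppose that a path from $i$ to $j$ and a path from $i'$ to $j'$ in $(V,T)$, both of length at most $d_{max}$, share a node. Then $\operatorname{dist}(i,i')\le d_{max}$ or $\operatorname{dist}(j,j')\le d_{max}$. Consequently, $\sum_C w(C)\le h(R)+c(T)$.*

**Proof.** Cutting the paths at the common node and recombining them gives $\operatorname{dist}(i,i')+\operatorname{dist}(j,j')\le 2d_{max}$. If the backbones of two classes shared an edge, a relay of one would thus be adjacent to a relay of the other. □

**Lemma 2.** *Let $C$ be a class and $r\in C$. There are route trees rooted at $(r,0)$, traveling on $T$ and stopping only in $C\setminus\{r\}$, of the following two kinds:*

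(i) *a tree of price at most $2c(T_C)+h(C\setminus\{r\})$ that contains $(j,0)$ for every $j\in C$;*

(ii) *a tree of price at most $3c(T)+h(C\setminus\{r\})$ that contains a state at every node that $r$ reaches.*

**Proof.** Let $C_t$ be the set of relays that are exactly $t$ adjacency steps away from $r$. Take a shortest path forest of $(V,T)$ with root set $C_t$, and let $F_t$ be the union of its paths to the nodes of $C_{t+1}$. These paths have length at most $d_{max}$, so $F_t\subseteq T_C$.

Suppose that $F_t$ and $F_{t'}$ share an edge for some $t'\ge t+2$. By Lemma 1 there is an adjacency between $C_t$ and $C_{t'}$ or between $C_{t+1}$ and $C_{t'+1}$, which is impossible. Hence each edge lies in at most two of the forests.

For $t=0,1,\dots$, attach the tree of $F_t$ with root $j\in C_t$ to the state $(j,0)$, and add a stop at each relay of $C_{t+1}$. This proves (i). Every node that $r$ reaches is within distance $d_{max}$ of $C$. To obtain (ii), attach in addition a shortest path forest with root set $C$, restricted to those nodes. □

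Now suppose that the design is feasible and costs at most $B>0$. Let $K'\subseteq K$ be nonempty, and put
$$\tau=|K'|^{1/3},\qquad \theta=B/\tau .$$
A *hub* is an element of $V\cup\{*\}$, where $*$ means that each pair uses its own terminal. Given hubs $u$ and $v$, let $u_k=u$ if $u\in V$ and $u_k=\mathcal O(k)$ otherwise. Define $v_k$ in the same way from $v$ and $\mathcal D(k)$.

A *bridge* for pair $k$ and consumptions $(a,b)$ is a route in $G$ of price at most $6\theta$ from $(u_k,a)$ to a state $(v_k,a')$ with $a'+b\le d_{max}$. If a bridge exists, we call $(a,b)$ *affordable* for $k$. By (P2), decreasing $a$ or $b$ preserves affordability.

**Lemma 3.** *At least one of the following holds.*

(a) *Some relay of $R$ reaches both terminals of at least $\tau$ pairs of $K'$.*

(b) *There are hubs $u,v$ such that $\big(\operatorname{dist}(u_k,\mathcal O(k)),\operatorname{dist}(v_k,\mathcal D(k))\big)$ is affordable for at least $\tau/18$ pairs $k\in K'$.*

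**Proof.** Assume that (a) fails. We give each $k\in K'$ a route that consists of a path $P_k$, a middle part, and the reverse of a path $Q_k$. Start from any supported route for $k$.

If it has no stop, let $P_k$ be a shortest path from $\mathcal O(k)$ to $\mathcal D(k)$ in $(V,T)$. Let the middle part be empty, and let $Q_k$ be the one-node path at $\mathcal D(k)$.

Otherwise its first stop $r$ and its last stop $r'$ lie in one class $C$. Let $P_k$ and $Q_k$ be shortest paths in $(V,T)$ from $\mathcal O(k)$ to $r$ and from $\mathcal D(k)$ to $r'$. The middle part stops at $r$ and then follows the tree of Lemma 2(i) to $(r',0)$. Its price is at most $2w(C)$.

Since (a) fails, each class is used by fewer than $\tau$ pairs. By Lemma 1, the middle parts have total price at most $2\tau B$. Hence at least $\tau^3/2$ pairs have a middle part of price at most $4B/\tau^2\le4\theta$. Call these pairs *good*.

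Give each node $i$ a weight $\omega(i)$ equal to the total cost of the edges of $T$ at $i$, and put $\omega(*)=\theta$. The total weight is at most $3B$. Let $U_k$ contain each node $i$ of $P_k$ for which the part of $P_k$ after $i$ costs at most $\theta$. Add $*$ to $U_k$ if $c(P_k)\le\theta$.

We claim that $\omega(U_k)\ge\theta$. This is clear if $*\in U_k$. Otherwise $U_k$ is a proper final portion of $P_k$. The edges of $P_k$ that enter its nodes form the part of $P_k$ after the last node outside $U_k$, so they cost more than $\theta$. This proves the claim. Define $U'_k$ from $Q_k$ in the same way, so that $\omega(U'_k)\ge\theta$.

Draw $u$ and $v$ independently, with probabilities proportional to $\omega$. For each $k$, the probability that $u\in U_k$ and $v\in U'_k$ is at least $(\theta/3B)^2=1/(9\tau^2)$. Some outcome therefore has this property for at least $\tau/18$ good pairs.

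For such a pair, the portion of its route from $u_k$ to $v_k$ has price at most $\theta+4\theta+\theta$. The omitted parts of $P_k$ and $Q_k$ have lengths $\operatorname{dist}(u_k,\mathcal O(k))$ and $\operatorname{dist}(v_k,\mathcal D(k))$. So this portion is a bridge for these two values. □

### 3.2. Two-tree formulation (TTF)

Fix a positive integer $\ell$. Constants in $O(\cdot)$ may depend on $\ell$. A *subtree* of a rooted tree always contains the root. We use three published results on rooted trees with nonnegative arc prices $p_f$.

**(T1)** (Helvig et al., 2001; Zelikovsky, 1997) Let a tree have total price $P$ and $N$ marked nodes. Allow a shortcut from any node to any descendant, at the price of the path between them. Then some tree of shortcuts with the same root has depth at most $\ell$, contains all marked nodes, and has price $O(N^{1/\ell})P$.

**(T2)** (Garg et al., 2000, in the bounded-depth form used by Chekuri et al., 2011) Let a tree of depth at most $\ell+2$ have $N$ groups of nodes. Suppose that arc capacities $x_f$ admit a unit flow from the root to each group separately. Then some subtree meets all groups and has price $O(\log 2N)\sum_f p_fx_f$.

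**(T3)** (Charikar et al., 1999) The cheapest subtree meeting $N$ given groups can be approximated within $O(N^{1/\ell})$ in deterministic polynomial time. This is a special case of directed Steiner tree.

*Cost scaling:*

We guess the largest cost $\gamma$ of an edge or relay in an optimal design, and make all more expensive edges and relays unavailable. If $\gamma=0$, we buy everything that remains. Otherwise let $\nu=|V|+|E|$, and replace each remaining cost $x$ by $\lfloor x\nu/\gamma\rfloor+1$. The new optimum $B$ is at most $OPT\,\nu/\gamma+\nu\le 2\,OPT\,\nu/\gamma$, so the scaling loses at most a factor 2.

All costs are now positive integers, and $B\le\nu(\nu+1)$. We guess $B$ as well. Guessing means trying all values and keeping the cheapest feasible design found. Lengths are not rounded.

*Shallow trees:*

For a state $\sigma=(i,a)$, let $A_\sigma(j,p)$ be the least consumption with which a route from $\sigma$ of price at most $p$ ends at $j$. It is infinite if no such route exists, in particular if $p<0$. We have $A_\sigma(i,0)=a$ and $A_\sigma(j,0)=\infty$ for $j\ne i$. By (P2), for an integer $p\ge1$ the value $A_\sigma(j,p)$ is the least of the following:

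1. $A_\sigma(j,p-1)$;
2. $A_\sigma(j',p-c_e)+l_e$, for each available edge $e=\{j',j\}$ for which this is at most $d_{max}$;
3. $0$, if a relay is available at $j$ and $A_\sigma(j,p-h_j)<\infty$.

These values and their routes can be computed in polynomial time for $p\le 6B$. In particular, we can test affordability and find bridges.

For $i\in V$, define a tree $\Theta(i)$ with root state $(i,0)$. A node of depth less than $\ell$ with state $\sigma$ has one child for each $j\in V$ and $p\in\{0,\dots,3B\}$ with $A_\sigma(j,p)<\infty$. The child has state $(j,A_\sigma(j,p))$. The arc to it has price $p$ and stands for a corresponding route.

The tree $\Theta^\circ(i)$ is defined in the same way from routes without stops, so item 3 is omitted. Both trees have polynomial size. We let $\Theta^\circ(*)$ be a single node of consumption 0, regarded as located at every terminal.

**Lemma 4.** *Let a route tree rooted at $(i,0)$ have price $P\le3B$ and $N$ marked states. Then $\Theta(i)$ has a subtree of price $O(N^{1/\ell})P$ that contains, for each marked state $(j,a)$, a state $(j,a')$ with $a'\le a$. If the route tree has no stops, the same holds for $\Theta^\circ(i)$.*

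**Proof.** Apply (T1). Each shortcut is a route of integer price at most $3B$. Working down from the root, replace each shortcut by the arc of $\Theta(i)$, or of $\Theta^\circ(i)$, with the same price and the same end in $V$. By (P2) and induction, this arc exists and ends with no larger consumption. □

The usual guarantee for rooted problems follows. We need it in Section 4.

**Corollary 1.** *For every fixed $\varepsilon>0$, NDR-S has a deterministic polynomial-time $O(|K|^\varepsilon)$-approximation algorithm.*

**Proof.** Add the origin $s$ to the relays of an optimal design. Lemma 2(ii) gives a route tree of price at most $3B$ from $(s,0)$ to all destinations, with no stop at $s$. By Lemma 4, a subtree of $\Theta(s)$ of price $O(|K|^{1/\ell})B$ visits all destinations. By (T3) we can find one of price $O(|K|^{2/\ell})B$. Take $\ell\ge2/\varepsilon$ and buy the routes on its arcs. □

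*The formulation:*

A *configuration* is a tree of depth at most $\ell+2$. Its root has one outgoing arc, the *top arc*. A left tree and a right tree hang from the end of that arc by arcs of price 0. A *candidate* for $k\in K'$ is a pair $(\alpha,\beta)$, where $\alpha$ is a node of the left tree located at $\mathcal O(k)$ and $\beta$ is a node of the right tree located at $\mathcal D(k)$. Each configuration specifies a set $M_k$ of candidates, as follows.

(a) For each available relay $r$, the top arc has price $h_r$ and both trees are copies of $\Theta(r)$. The set $M_k$ contains all candidates.

(b) For each choice of hubs $u,v$, the top arc has price 0 and the trees are $\Theta^\circ(u)$ and $\Theta^\circ(v)$. The set $M_k$ contains the candidates whose two consumptions are affordable for $k$.

In both cases $M_k$ is *downward closed*: it contains every candidate whose consumptions are, coordinate by coordinate, at most those of one of its members.

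A subtree *serves* $k$ if it contains both nodes of a member of $M_k$. Suppose that we buy the routes on the arcs of such a subtree. In case (a), buying the relay $r$ then makes $\mathcal O(k)$ reach $\mathcal D(k)$, by (P1). In case (b), one bridge is enough: the route follows the left tree backwards to $u_k$, crosses the bridge, and follows the right tree from $v_k$.

For a given configuration, TTF is the linear program

$$\min\ \sum_f p_fx_f \tag{1}$$

$$\text{s.t.}\quad \sum_{k\in K'}\ \sum_{(\alpha,\beta)\in M_k}y^k_{\alpha\beta}=1, \tag{2}$$

$$\sum_{(\alpha,\beta)\in M_k:\ \alpha\text{ or }\beta\text{ is below }f}y^k_{\alpha\beta}\le x_f\qquad k\in K',\ f\text{ an arc}, \tag{3}$$

$$x,y\ge0. \tag{4}$$

The objective measures the price per pair served. Constraint (2) spreads one unit over the pairs and their candidates. Constraints (3) let different pairs share an arc.

**Lemma 5.** *For some configuration, TTF has value $O(|K|^{1/\ell})\,\theta$.*

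**Proof.** A subtree of price $P$ that serves $j$ pairs gives a solution of value $P/j$: put $1/j$ on its arcs and on one suitable member of $M_k$ for each pair served. So it suffices to find a subtree of price $O(|K|^{1/\ell})B$ that serves at least $\tau/18$ pairs.

Apply Lemma 3 to an optimal design. In case (a) we have $h_r\le B$, and we apply Lemma 4 to the tree of Lemma 2(ii), once on each side. In case (b), if $u\in V$, a shortest path tree in $(V,T)$ from $u$ to the origins concerned is a route tree without stops and of price at most $B$. Lemma 4 transfers it to $\Theta^\circ(u)$ without increasing any consumption. The same applies to $v$, and nothing is needed for a hub equal to $*$. The resulting consumptions remain affordable. □

### 3.3. Rounding TTF

The rounding selects pairs as in Chekuri et al. (2011). It separates the two trees by the median argument of Chlamtáč et al. (2020), which needs only downward closure.

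**Lemma 6.** *Given a solution of TTF with value $Z$, we can find in polynomial time a number $j\ge1$ and a subtree that serves at least $j$ pairs and has price $O(|K|^{1/\ell}\log^2 2|K|)\,jZ$.*

**Proof.** Let $z_k=\sum_{(\alpha,\beta)\in M_k}y^k_{\alpha\beta}$, and number the pairs so that $z_1\ge z_2\ge\cdots$. Some $j$ satisfies
$$jz_j\ge\frac1{1+\ln|K|}, \tag{5}$$
since otherwise the $z_k$ would sum to less than 1.

Fix $k\le j$ and regard $y^k$ as a mass on $M_k$. Let $a_k$ be the least value such that the members with left consumption at most $a_k$ have mass at least $z_k/2$. The members with left consumption at least $a_k$ then have mass greater than $z_k/2$. Define $b_k$ in the same way on the right.

Two sets of mass greater than $z_k/2$ intersect. Hence some member of $M_k$ has left consumption at least $a_k$ and right consumption at least $b_k$.

Form two groups for $k$. One consists of the left nodes at $\mathcal O(k)$ with consumption at most $a_k$. The other consists of the right nodes at $\mathcal D(k)$ with consumption at most $b_k$. By downward closure, every subtree that meets both groups serves $k$.

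By (3), the capacities $x$ admit a flow of value $z_k/2\ge z_j/2$ to each of these groups. So $2x/z_j$ admits a unit flow to each of the $2j$ groups. By (T2) and (5), some subtree of price $O(\log^2 2|K|)\,jZ$ meets them all. Now apply (T3). □

**Theorem 1.** *For every fixed $\varepsilon>0$, NDR has a deterministic polynomial-time $O(|K|^{2/3+\varepsilon})$-approximation algorithm.*

**Proof.** Start with $K'=K$. Solve TTF for every configuration, and apply Lemma 6 to a solution of least value. Buy the routes on the resulting subtree, together with the relay in case (a) or $j$ bridges in case (b). Remove the $j$ pairs served from $K'$, and repeat until $K'$ is empty. There are polynomially many guesses, rounds and configurations, and each linear program has polynomial size.

Each bridge costs at most $6\theta$. By Lemmas 5 and 6, a round therefore costs at most $\eta B/|K'|^{1/3}$ per pair removed, where $\eta=O(|K|^{2/\ell}\log^2 2|K|)$. The total cost is at most
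$$\eta B\sum_{i=1}^{|K|}i^{-1/3}\le\tfrac32\,\eta B\,|K|^{2/3}.$$
Choose $\ell>2/\varepsilon$ and undo the cost scaling. □

## 4. Reducing NDR to NDR-S

We return to the original costs. Let $H=\max_{i\in D}h_i$, and let $c_{min}$ be the least cost of a design that serves at least one pair. Put $\mu=0$ if $H=0$. Otherwise we assume $c_{min}>0$ and put $\mu=H/c_{min}$.

This parameter is bounded in several common settings.

- The grid instances of Cabral et al. (2007) have relay costs at most 140 and edge costs at least 10, so $\mu\le14$.
- If no pair can be served without a relay, then $\mu$ is at most the ratio of the largest to the smallest relay cost.
- Refueling models often require a vehicle to leave with half a tank and to arrive with at least half a tank (Kuby and Lim, 2005; Yıldız et al., 2016). This is modeled by moving each terminal to the end of a new free pendant edge of length $d_{max}/2$. A stop at such a node never helps, so its relay cost may be set to 0. Then $\mu=0$, whatever the other relay costs are.

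### 4.1. Properties of solutions with inexpensive terminal relays

We use the following case of Theorem 1 of Jiang et al. (2020). Suppose that finitely many voters with positive rational weights of total $W$ rank a finite set of candidates, ties allowed. For every $t\ge1$, there is a set $X$ of at most $t$ candidates such that, for each candidate $j$, the voters who strictly prefer $j$ to every member of $X$ have weight less than $32W/t$. Rational weights are obtained from the unweighted statement by duplicating voters.

**Lemma 7.** *For every feasible design of cost $W$, there is a set $X\subseteq D$ with $H|X|\le32\mu W$ such that every terminal reaches a node of $X$.*

**Proof.** If $H=0$, take $X=D$. Otherwise let the candidates be the terminals. Let the voters be the edges and relays of the design that have positive cost, weighted by their costs. Place each relay at its node and each edge at one of its ends. A voter placed at $v$ ranks the terminals $j$ by $a_v(j)$, smaller values first. Take the set $X$ given by $t=32W/c_{min}$.

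Let $i$ and $j$ be the two terminals of a pair, in either order. The edges and relays of a supported route between them have total weight at least $c_{min}$. So one of them does not strictly prefer $j$ to every member of $X$. This voter is placed at a node $v$ of the route, and $a_v(x)\le a_v(j)$ for some $x\in X$. By (P3),
$$a_v(i)+a_v(x)\le a_v(i)+a_v(j)\le d_{max},$$
and so $i$ reaches $x$. □

**Theorem 2.** *There is a feasible design of cost at most $(1+96\mu)OPT$ whose edge set is a forest. In particular, if relays at the terminals are free, some optimal design is a forest.*

**Proof.** Take an optimal design and add relays at the set $X$ of Lemma 7. Call a class *principal* if it meets $X$. Apply the following steps as long as possible.

- If a terminal reaches two principal classes, add a relay at it.
- If the two terminals of a pair reach different principal classes, add relays at both.

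Each step merges principal classes, of which there are at most $|X|$ initially. So at most $3|X|$ relays are added in all, at a cost of at most $96\mu\,OPT$. At the end, each terminal reaches exactly one principal class, and this class is the same for the two terminals of a pair.

We extract a forest by the Voronoi construction of Mehlhorn (1988). Let $R'$ be the union of the principal classes, and take a shortest path forest of $(V,T)$ with root set $R'$. Consider the edges $e=\{i,j\}\in T$ with
$$\operatorname{dist}(i,R')+l_e+\operatorname{dist}(j,R')\le d_{max}. \tag{6}$$
Add them one at a time, skipping those that would close a cycle. Let $F$ be the resulting forest.

Each added edge joins two of the original trees and puts their roots within distance $d_{max}$. Hence relays of $R'$ in the same component of $F$ reach each other in $\langle R',F\rangle$. If two relays of $R'$ are adjacent in $(V,T)$, every edge of a shortest path between them satisfies (6). So each principal class lies in one component of $F$.

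Finally, $F$ joins each terminal to a nearest relay of $R'$ by a path of length at most $d_{max}$. That relay belongs to the unique principal class that the terminal reaches. By (P1), $\langle R',F\rangle$ is feasible. □

Linear growth in $\mu$ is unavoidable. Take a triangle with edge lengths $d_{max}$, edge costs 1, relay costs $\mu$ and all three pairs. The optimum is at most 3, while every feasible forest design costs at least $2+\mu$.

### 4.2. Solving NDR with two NDR-S instances

Let $\rho\ge1$, and suppose that we have a $\rho$-approximation algorithm for NDR-S instances with at most $2|K|$ destinations. An exact method has $\rho=1$. We first treat free terminal relays. The construction charges each component for its most expensive pair, as the potential of Groß et al. (2018) does for Steiner forest.

**Lemma 8.** *If $H=0$, one call to the NDR-S algorithm and polynomial additional work give a feasible design of cost at most $4\rho\,OPT$.*

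**Proof.** We place relays at all terminals, so reaching is an equivalence relation on $D$. For each $k$, compute a route $\pi_k$ whose price $\lambda_k$ is at most $3/2$ times the least price of a route for $k$. To do so, approximate the cheapest path of length at most $d_{max}$ between every two nodes (Hassin, 1992), and solve a shortest path problem over these paths with node prices $h$. If the terminals of $k$ lie in class $C$ of an optimal design, Lemma 2(i) gives $\lambda_k\le3w(C)$.

Build an NDR-S instance with a new origin $s$ as follows.

1. For each $k\in K$, take a copy $G_k$ of $G$. Join $s$ to $\mathcal O(k)$ in $G_k$ by an *entry edge* of length 0 and cost $\lambda_k$.
2. For each $k\in K$ and each terminal $i$ of $k$, create a destination $[k,i]$. Join it by a free edge of length $d_{max}$ to the copy of $i$ in every $G_{k'}$ with $\lambda_{k'}\ge\lambda_k$.
3. Give each new destination the relay cost $\Lambda=\sum_k\lambda_k$, and give $s$ the relay cost 0.

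This instance has optimum at most $4\,OPT$. Indeed, for each class $C$ of the optimal design that contains terminals, choose its pair $k$ with the largest $\lambda_k$. Buy the entry edge of $G_k$ and the copies of $C$ and $T_C$ in $G_k$. Then $s$ reaches the destinations of all pairs in $C$, at a cost of at most $4w(C)$. Lemma 1 bounds the sum over the classes.

Let the algorithm return a solution of cost $W$. If $W\ge\Lambda$, we buy all routes $\pi_k$. Otherwise no new destination has a relay, so no route can pass through one. Let $K_1$ be the set of pairs whose entry edge was bought. Buy in $G$ every edge and relay that was bought in some copy.

Consider the route to $[k,i]$ after its last visit to $s$. It stays in one copy $G_{k'}$ until its last edge, where $k'\in K_1$ and $\lambda_{k'}\ge\lambda_k$. Hence $\mathcal O(k')$ reaches $i$ in $G$. Assign $[k,i]$ to $k'$.

Form a multigraph on $K_1$ with one edge for each $k\in K$, joining the pairs to which its two destinations are assigned. Take a spanning forest and buy $\pi_k$ for each of its edges $k$. The origins $\mathcal O(k')$ in each component now reach one another, so the design is feasible.

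Root the spanning forest and charge each edge $k$ to its lower end $k'$. Since $\lambda_k\le\lambda_{k'}$, the added routes cost no more than the entry edges did. The total cost is at most $W\le4\rho\,OPT$. □

**Theorem 3.** *At most two calls to a $\rho$-approximation algorithm for NDR-S, on instances of polynomial size with at most $2|K|$ destinations, and polynomial additional work give a feasible NDR design of cost at most $(5+96\mu)\rho\,OPT$.*

**Proof.** Add a node $s$ to $G$ with relay cost 0. Join it to every terminal by an edge of length 0 and cost $3H$, and require $s$ to reach all terminals. By Lemma 7, this NDR-S instance has optimum at most $OPT+3H|X|\le(1+96\mu)OPT$.

Call the algorithm and keep the part of its solution that lies in $G$. Let $Y$ be the set of terminals whose edge to $s$ was bought. Taking each route after its last visit to $s$, we see that every terminal $i$ is reached in $G$ from some $y(i)\in Y$.

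Form a multigraph on $Y$ with an edge between $y(\mathcal O(k))$ and $y(\mathcal D(k))$ for each $k$. Let $K_0\subseteq K$ be the edge set of a spanning forest. Add relays at $Y$ and at the terminals of $K_0$. These relays cost at most $3H|Y|$, which is the cost of the discarded edges at $s$. So far we have spent at most $(1+96\mu)\rho\,OPT$.

Apply Lemma 8 to the pairs $K_0$, with relay cost 0 at their terminals. This instance has optimum at most $OPT$, so we spend at most $4\rho\,OPT$ more. By (P1), the relays of $Y$ in each component of the multigraph now lie in one class. Both terminals of every pair reach such a class, and they reach the same one. Hence the design is feasible. □

**Corollary 2.** *For every fixed $\varepsilon>0$, NDR has a polynomial-time $O((1+\mu)|K|^\varepsilon)$-approximation algorithm. If the lengths are integers and $d_{max}$ is polynomially bounded, it also has a randomized quasi-polynomial-time $O((1+\mu)\log^2|K|/\log\log|K|)$-approximation algorithm.*

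**Proof.** The first claim follows from Theorem 3 and Corollary 1. Under the additional assumptions, the states and moves of each NDR-S instance form a digraph of polynomial size. By Lemma 2(ii), directed Steiner tree in this digraph approximates NDR-S within a factor 3. Grandoni et al. (2019) approximate directed Steiner tree with $N$ terminals within $O(\log^2N/\log\log N)$ in quasi-polynomial time. □

## 5. Hard instances

The lower bounds use the following hypothesis of Manurangsi et al. (2021).

**SPCH.** *There is a constant $\delta\in(0,1/2)$ for which no randomized algorithm with running time $n^{o(\log n)}$ can do the following: accept the random graph $\mathcal G(n,1/2)$ with probability at most $1/3$, and accept it with probability at least $2/3$ when a clique on $\lceil n^\delta\rceil$ vertices has been planted.*

We only need the hypothesis for algorithms with running time $n^{O(\sqrt{\log n})}$.

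### 5.1. Product graphs

We use the randomized graph product of Berman and Schnitger (1992). The analysis follows Manurangsi et al. (2021), and we include it because our parameters differ.

Given an input graph on $n$ vertices, let $q=\lceil\sqrt{\log_2n}\,\rceil$ and $m=2^q$. The graph $\Gamma$ has vertex sets $V_{j,i}$ for $j\in\{1,2,3,4\}$ and $i\in\mathbb Z_m$, each of size $\lceil mn^{(1-\delta)q}\rceil$. We call $j$ the *layer*. Every vertex is labeled by an independent uniformly random sequence of $q$ vertices of the input graph. Two vertices of $\Gamma$ are adjacent if the entries of their two labels together form a clique. Since $m=n^{o(1)}$, the number $N$ of vertices of $\Gamma$ is at most $n^{(1-3\delta/4)q}$ for large $n$.

**Lemma 9.** *The following hold with probability $1-o(1)$.*

(i) *In the planted case, $\Gamma$ has a clique with one vertex in each $V_{j,i}$.*

(ii) *In the unplanted case, every subgraph of $\Gamma$ on at most $m^3$ vertices has an orientation with all out-degrees at most $q^2$.*

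**Proof.** A label lies inside the planted clique with probability at least $n^{-(1-\delta)q}$. So (i) fails with probability at most $4me^{-m}$.

For (ii), we first show that any $t\le m^3$ labels contain at least $\delta qt/2$ distinct entries. Reveal their $qt$ entries in turn. Each repeats an earlier entry with conditional probability at most $qm^3/n$, and a violation requires at least $(1-\delta/2)qt$ repetitions. The probability of any violation is thus at most
$$\sum_{t\ge1}N^t\,2^{qt}\,(qm^3/n)^{(1-\delta/2)qt}\le\sum_{t\ge1}\big(2qm^3n^{-\delta/4}\big)^{qt}=o(1).$$

Fix labels with no violation. A *pattern* is a set of $t\le m^3$ vertices of $\Gamma$ in which each member names $q^2$ other members. There are at most $N^tm^{3q^2t}\le2^{4q^3t}$ patterns of size $t$.

Suppose that every named pair of a pattern is an edge of $\Gamma$. Then each of at least $\delta qt/2$ vertices of the input graph has at least $\delta q^3/2-1\ge\delta q^3/4$ prescribed neighbors. This prescribes at least $\delta^2q^4t/16$ edges of the input graph. The probability that it happens for some pattern is at most
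$$\sum_{t\ge1}2^{(4q^3-\delta^2q^4/16)t}=o(1).$$
Outside this event, every nonempty subgraph on at most $m^3$ vertices has a vertex of degree less than $q^2$. Orient the edges at such a vertex away from it, delete it, and repeat. □

### 5.2. NDR instances

We build an instance whose pairs are the $m^3$ tuples
$$k=(i_1,i_2,i_3,i_4)\in\mathbb Z_m^4\quad\text{with}\quad i_1+i_2+i_3+i_4=0 .$$
Fix a bijection $\varphi:\mathbb Z_m^2\to\{1,\dots,m^2\}$, and put $\psi=m^2+1-\varphi$ and $d_{max}=2m^2+7$. The network is as follows.

1. Each vertex $x$ of $\Gamma$ gives nodes $x^-$ and $x^+$, joined by a *selector* edge of length 1 and cost 1.
2. Each edge $xy$ of $\Gamma$ with $x$ in layer 1 and $y$ in layer 2, or with $x$ in layer 4 and $y$ in layer 3, gives an edge $\{x^+,y^-\}$ of length 1.
3. Each edge $yz$ of $\Gamma$ with $y\in V_{2,i_2}$ and $z\in V_{3,i_3}$ gives a node $r_{yz}$. Two *long* edges join it to $y^+$ and to $z^+$. Their lengths are $d_{max}-3-\varphi(i_2,i_3)$ and $d_{max}-3-\psi(i_2,i_3)$, respectively.
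4. Each pair $k$ has its own two terminals. Its origin is joined to $x^-$ for all $x\in V_{1,i_1}$ by edges of length $\varphi(i_2,i_3)$. Its destination is joined to $x^-$ for all $x\in V_{4,i_4}$ by edges of length $\psi(i_2,i_3)$.

All edges other than selectors are free. Relays are free at the nodes $r_{yz}$ and cost $m^3$ elsewhere.

**Lemma 10.** *Let a design consist of all free edges, all free relays and the selectors of a vertex set $S$. It serves $k=(i_1,i_2,i_3,i_4)$ if and only if $\Gamma[S]$ has a path $x_1x_2x_3x_4$ with $x_j\in V_{j,i_j}$ for all $j$.*

**Proof.** Such a path gives a route with a stop at $r_{x_2x_3}$ and two segments of length exactly $d_{max}$.

Conversely, take a supported route for $k$. The nodes $r_{yz}$ separate the origins from the destinations. Every long edge has length at least $m^2+4>d_{max}/2$, so a segment traverses long edges at most once. The route therefore stops at the first node $r_{yz}$ that it visits, and it cannot visit such a node again. It has exactly two nontrivial segments.

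Say that $y\in V_{2,i'_2}$ and $z\in V_{3,i'_3}$. The first segment begins with an edge to some $x^-$ with $x\in V_{1,i_1}$, and it ends with the long edge from $y^+$. The walk from $x^-$ to $y^+$ between them uses no long edge. Its length is at least 3, with equality only for the walk $x^-,x^+,y^-,y^+$. The reach limit gives $\varphi(i_2,i_3)\le\varphi(i'_2,i'_3)$.

The second segment gives $\psi(i_2,i_3)\le\psi(i'_2,i'_3)$ in the same way. Since $\varphi+\psi$ is constant, both inequalities are equalities. Hence $(i'_2,i'_3)=(i_2,i_3)$, and both intermediate walks have length 3. Their selectors form the required path. □

**Theorem 4.** *Assuming SPCH, no polynomial-time algorithm approximates NDR within $|K|^{2/3}/\log_2^4|K|$ for all sufficiently large $|K|$.*

**Proof.** Assume the events of Lemma 9. In the planted case, the selectors of the clique serve all pairs, so $OPT\le4m$.

In the unplanted case, take a feasible design of cost less than $m^3$. It has only free relays, and its selectors correspond to a set $S$ with $|S|<m^3$. Assign to each pair the middle edge $x_2x_3$ of a path given by Lemma 10.

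The middle edge determines $i_2$ and $i_3$. Either one of $i_1$ and $i_4$ then determines the pair. Hence an edge $yz$ is assigned to at most $\min\{\deg y,\deg z\}$ pairs, where degrees are taken in $\Gamma[S]$. As in Chiba and Nishizeki (1985), we bound this minimum by the degree of the tail in the orientation of Lemma 9(ii). This gives
$$m^3\le q^2\sum_{x\in S}\deg x\le2q^4|S| .$$
So every feasible design costs at least $m^3/(2q^4)$.

Here $|K|^{2/3}/\log_2^4|K|=m^2/(81q^4)$. In the planted case, an algorithm with this ratio returns a design of cost at most $4m^3/(81q^4)<m^3/(2q^4)$. We accept the input graph if and only if the instance is feasible and the returned cost is below $m^3/(2q^4)$. The test takes time $n^{O(\sqrt{\log n})}$ and errs with probability $o(1)$, contrary to SPCH. □

A small change shows that the exponent of $\mu$ in the polynomial-time bound of Corollary 2 cannot be lowered either.

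**Corollary 3.** *Assuming SPCH, for no fixed $\varepsilon\in(0,1)$ does NDR have a polynomial-time $O((1+\mu)^{1-\varepsilon}|K|^{\varepsilon/4})$-approximation algorithm.*

**Proof.** Replace layer 1 by a single vertex in $V_{1,0}$ that is adjacent to all of layer 2, and give its selector the cost $m$. Keep only the $m^2$ pairs with $i_1=0$. Lower the cost of the relays that are not free to $m^2$. Every route for a pair uses the new selector, so $\mu\le m$. Lemma 10 still holds, and $OPT\le4m$ in the planted case.

In the unplanted case, a feasible design of cost less than $m^2$ needs a different middle edge for each pair. By Lemma 9(ii), it contains at least $m^2/q^2$ selectors in layers 2 and 3. The gap is thus at least $m/(4q^2)$, whereas the stated ratio is $O(m^{1-\varepsilon/2})$. □

## 6. Conclusion

NDR can be approximated within $O(|K|^{2/3+\varepsilon})$ in polynomial time, and under SPCH no smaller exponent is possible. The same feature of the problem drives both bounds: a route has two end segments that share edges with other routes, and they must lead to a common class of relays.

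When relays at the terminals are inexpensive, the single-source approach of Yıldız et al. (2018) extends to arbitrary demands. Forest designs lose a factor $1+O(\mu)$, and two NDR-S instances suffice at a loss of $O(1+\mu)$.

Several questions remain. The running time in Theorem 1 is a polynomial whose degree grows with $1/\varepsilon$, and we have made no computational tests. Theorem 3 is the natural candidate for such tests, since it can call an existing NDR-S solver. It would also be useful to derive Theorem 4 from a worst-case assumption, and to determine the best ratio in terms of $|V|$.
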